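\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\begin{document}

\title{Synchronization Time of Pulse-Coupled Oscillators on a Directed Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ identical excitatory pulse-coupled oscillators on a directed
nearest-neighbor ring, without delays and with independent uniform initial
phases. When the phase response curve has a positive Lipschitz derivative, we
prove that complete synchrony arrives at a deterministic time of order
$\ln N$, up to fluctuations with exponential tails that are uniform in $N$.
The coefficient of $\ln N$ is found exactly for leaky integrate-and-fire units
and for increasing affine response curves. Among continuous order-preserving
responses, rings of all sizes synchronize almost surely if and only if the
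response curve is strictly increasing below the triggering phase.
\end{abstract}

\maketitle

Many populations of oscillators, from cardiac pacemaker cells to fireflies,
build a common rhythm out of brief signals exchanged by their members
\cite{Winfree,Peskin}. When the signals reach only nearby units, order first
appears in small domains, which must then merge. For a large population, the
duration of this coarsening matters as much as its outcome.

For all-to-all excitatory coupling, Mirollo and Strogatz proved that identical
oscillators with a concave charging curve synchronize from almost every
initial condition \cite{Mirollo}. The cluster kinetics of all-to-all models
was analyzed later in Refs.~\cite{OKS,OKeeffe}. On the directed ring,
D\'{\i}az-Guilera, P\'erez, and Arenas used return maps to describe the
merging of neighbors and the competing phase-locked patterns, and they left
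open how long either process takes \cite{Diaz}; see also
Refs.~\cite{Guardiola,Goel} on patterns and waves in rings. Vilar and Corral
\cite{Vilar} showed that a positive derivative of the phase response curve is
sufficient for almost sure synchronization of this ring. Their theorem, which
is our starting point, gives no estimate of the time.

Later results on cycles, chains, and trees \cite{Nunez,Gao,Lyu} use couplings
that can delay the phase. For one inhibitory coupling, Lyu obtained a
synchronization time at most linear in the diameter on trees of degree at most
three \cite{Lyu}. Excitatory units can be much faster, since one avalanche can
cross many sites. Campbell, Wang, and Jayaprakash observed times logarithmic
in the size in simulations of locally coupled integrate-and-fire networks
\cite{Campbell}. We know of no proof of such a law for nearest-neighbor
excitatory coupling.

In this Letter we prove the logarithmic law on the directed ring, for uniform
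random initial phases and any response curve with a positive Lipschitz
derivative. We also show that the fluctuations stay bounded as the ring grows,
compute the coefficient for the standard models, and replace the sufficient
condition of Ref.~\cite{Vilar} by one that is necessary and sufficient for
rings of all sizes to synchronize. The main difficulty is feedback. The
measure estimate of Ref.~\cite{Vilar} varies the initial phase of one unit
with its incoming pulses held fixed, whereas on a ring those pulses eventually
depend on that phase. We therefore prove everything we use.

Consider $N\ge2$ units with phases $\phi_i\in[0,1)$, indexed modulo $N$. The
phases grow at unit speed. A unit that reaches $1$ fires: it resets to $0$ and
sends an instantaneous pulse to its right neighbor $i+1$. A pulse that finds a
unit at phase $\phi$ acts by
\begin{equation}
\phi\to h(\phi)=\phi+\Delta(\phi)\quad\text{if }\phi<\theta,
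\qquad\text{the unit fires at once if }\phi\ge\theta .
\end{equation}
A unit ignores a pulse at the instant at which it has fired. Throughout, the
phase response curve $\Delta$ is continuous and positive on $[0,\theta]$, the
map $h$ is strictly increasing, and the triggering phase $\theta\in(0,1)$
satisfies $h(\theta)=1$. The initial phases are independent and uniform. Let
$T_N$ be the first time at which all units fire together. From then on their
phases coincide.

\begin{theorem}\label{criterion}
If $\Delta$ is strictly increasing on $[0,\theta]$, then $T_N<\infty$ almost
surely for every $N$. Otherwise, for every sufficiently large $N$, there is a
nonempty open set of initial conditions from which no two neighbors ever fire
together.
\end{theorem}

Our main result concerns the size of $T_N$. The letters $c$ and $C$ denote
positive constants that depend only on $\Delta$ and may change from line to
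line.

\begin{theorem}\label{main}
Suppose that $\Delta'$ is positive and Lipschitz on $[0,\theta]$, and put
$\lambda=\min h'>1$ and $\mu=\max h'$. There are deterministic times $t_N$,
with
\begin{equation}\label{range}
\frac{\theta\ln N}{\ln\mu}-C\le t_N\le\frac{\ln N}{\ln\lambda}+C,
\end{equation}
such that for all $N\ge2$ and $r\ge0$
\begin{equation}\label{tails}
\Pr(T_N\le t_N-r)\le C\exp(-c\lambda^r),\qquad
\Pr(T_N>t_N+r)\le Ce^{-cr}.
\end{equation}
In particular, $\E T_N=t_N+O(1)$ and the variance of $T_N$ is bounded in $N$.
\end{theorem}

\begin{theorem}\label{exact}
Let each unit have a voltage $v$ with reset $0$ and threshold $1$, obeying
$\dot v=S-\beta v$ between pulses and $v\to v+\varepsilon+\gamma v$ at a
pulse. Assume $S>\beta\ge0$, $\gamma\ge0$, $\beta+\gamma>0$, and
$0<\varepsilon<1$, and take the free period as the unit of time. Then
Theorem~\ref{main} holds with
\begin{equation}\label{kappa}
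t_N=\frac{\ln N}{\kappa},\qquad
\kappa=\frac{\gamma S+\beta\varepsilon}{1-\varepsilon}.
\end{equation}
\end{theorem}

The proof has three parts. The first treats a ring of fixed size. It gives
Theorem~\ref{criterion} and an estimate of $T_N$ that is useful when few
domains remain. The second treats an open chain and shows that, up to any
given time, the influence of the left end crosses only a bounded mean number
of domains. The third finds a place where the ring can be cut, so that the
first two parts can be joined. We then derive Eq.~(\ref{kappa}).

\bigskip

For the first part, assume that $\Delta$ is nondecreasing, and put
$\Lambda=1-\Delta(0)$, so that $\theta\le\Lambda<1$. A \emph{train} is an
infinite increasing sequence of positive times whose first term is at most $1$
and whose gaps lie in $[\theta,1]$. It is \emph{regular} if the first term and
all gaps are at most $\Lambda$. An example is $\theta,2\theta,\dots$.
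Following Ref.~\cite{Vilar}, we say that a unit is \emph{captured} when it
fires at the instant of an incoming pulse. Otherwise it \emph{survives} that
pulse. It is \emph{free} at time $t$ if it has survived all pulses in $(0,t]$.
The permanence of captures was observed in Refs.~\cite{Diaz,Vilar}; we deduce
it from a bound on the gaps.

\begin{claim}\label{trains}
A unit fed with a train emits a train, which is regular if the input is. It
does not fire before time $\theta-\phi(0)$. On the ring every unit emits a
train. In both settings, a captured unit fires from then on exactly when it
receives a pulse.
\end{claim}

To see this, count $-\phi(0)$ as a virtual firing time. Suppose that a unit
fires at $s$ and receives at most one pulse in $(s,t]$, where $t<s+\theta$.
Its phase stays at most $t-s+\Delta(\theta)<1$, so it does not fire in
$(s,t]$. This gives the lower bounds for a unit fed with a train. The upper
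bound $1$ is clear. If the input is regular, every interval $(s,s+\Lambda]$
with $s\ge0$ contains a pulse, and a unit silent in it would gain at least
$\Lambda+\Delta(0)=1$ in phase, which is impossible.

On the ring, suppose that $t$ is the first time at which a gap shorter than
$\theta$ is completed, and take the shortest such gap $(s,t]$. It must contain
two pulses. The left neighbor has then completed a still shorter gap by time
$t$, a contradiction. Finally, a unit that fires at one pulse has phase in
$[\theta,1]$ at the next, and fires again. This proves the claim.

If a unit survives a pulse at phase $x\in(0,\theta)$ and the next pulse comes
a time $\tau\in[\theta,1]$ later, it survives that one if and only if
\begin{equation}\label{map}
x'=h(x)+\tau-1\in(0,\theta).
\end{equation}
In that case it has fired exactly once in between and $x'$ is its new phase.
Indeed, if $x'\le0$, the second pulse finds it at phase $h(x)+\tau>\theta$.

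A captured unit has the same last firing time as its left neighbor. Hence the
number $k$ of free units on the ring is never $1$, and it is $0$ exactly from
time $T_N$ on. Each free unit heads a \emph{domain} of captured units, which
relay its pulses and are never ahead of it in phase. The $k$ free units
therefore evolve exactly as a ring of size $k$. We call this the
\emph{reduced ring}.

We next adapt the volume argument of Mirollo and Strogatz \cite{Mirollo}.
Describe the reduced ring just after an avalanche by the phases
$y\in(0,1)^{k-1}$ of the other free units, listed rightward from the unit that
started the avalanche.

\begin{claim}\label{finite}
Almost surely, every avalanche of the reduced ring is started by a single
unit. For all $n\ge1$ and $k\ge2$, the state after $n$ avalanches, restricted
to the event that $k$ units are free, has a density on $(0,1)^{k-1}$. Under
the hypothesis of Theorem~\ref{main},
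\begin{equation}\label{crude}
\Pr(T_N>r)\le C^N\lambda^{-r/2}.
\end{equation}
\end{claim}

In the proof take $\lambda=1$ if $\Delta$ is merely nondecreasing, so that
$h^{-1}$ always has Lipschitz constant at most $1/\lambda$. Put $y_0=0$ and
let $y_j$ be the largest phase. Just before the next avalanche, the phases
listed from unit $j$ are $w_m=y_{j+m}-y_j \bmod 1$, for $1\le m<k$, with
indices modulo $k$. For each $j$ this change of variables preserves volume.
Moreover $w$ determines $j$, because the previous starting unit has the
smallest phase. Thus $y\mapsto w$ is injective and preserves volume, apart
from the null set of ties. If the avalanche captures $m\le k-2$ units, the new
state is
\[
\bigl(h(w_{m+1}),w_{m+2},\dots,w_{k-1}\bigr).
\]
Integrating out $w_1,\dots,w_m$ and applying $h$ multiplies an upper bound on
the density by at most $1/\lambda$.

Before the first avalanche, $w$ has density at most $N$. For each prescribed
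sequence $m_1,\dots,m_n$ of capture numbers, the density after $n$ avalanches
is therefore at most $N\lambda^{-n}$. In particular, ties have probability
zero at every step. Summing over the sequences with $\sum m_i\le N-2$, the
probability of not being synchronized after $n$ avalanches is at most
$N\lambda^{-n}\binom{n+N-2}{n}$. For $\lambda>1$ use
$\binom{n+N-2}{n}\le\lambda^{n/2}(1-\lambda^{-1/2})^{-(N-2)}$. Since $(0,r]$
contains at least $\lfloor r\rfloor$ avalanches, Eq.~(\ref{crude}) follows.

We can now prove the first half of Theorem~\ref{criterion}. Let $\Delta$ be
strictly increasing. An orbit that never synchronizes eventually has a fixed
reduced ring, of size $k\ge2$, with no further captures. From some time on,
each interval $I$ between consecutive firings of one of its units contains
exactly one pulse. Indeed, two pulses would cause a capture, and the absence
of a pulse would force two neighbors to fire together. Let $x(I)$ be the phase
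at that pulse, so that $|I|=1-\Delta(x(I))$. Let $I^+$ be the next interval of
the same unit, and let $I^*$ be the interval of the left neighbor that begins
with the pulse in $I$. By Eq.~(\ref{map}),
\begin{equation}\label{balance}
x(I^+)+\Delta(x(I^*))=x(I)+\Delta(x(I)).
\end{equation}
Hence $x(I)$ lies between $x(I^+)$ and $x(I^*)$. Both $I^+$ and $I^*$ are in
progress just after $I$ ends. It follows that the maximum $\overline x(t)$ of
$x$ over the $k$ intervals in progress is nondecreasing in $t$, and that the
minimum $\underline x(t)$ is nonincreasing.

Let $X=\lim\overline x(t)$, and choose intervals $I_n$, starting at times
$s_n\to\infty$, with $x(I_n)\to X$. All values of $x$ are at most $X$, so
Eq.~(\ref{balance}) and strict monotonicity give $x(I_n^+)\to X$ and
$x(I_n^*)\to X$. Every interval in progress at time $s_n+k$ is obtained from
$I_n$ by at most $k-1$ operations $*$ followed by at most $k/\theta$
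operations $+$. Thus $\underline x(s_n+k)\to X$. Since $\underline x$ is
nonincreasing, all the values of $x$ equal $X$.

The reduced orbit is therefore a traveling wave with period $1-\Delta(X)$ and
lag $X$ between neighbors. Closing the ring requires $k\,\omega(X)$ to be an
integer, where
\[
\omega(x)=\frac{x}{1-\Delta(x)}=\frac{x}{x+1-h(x)}
\]
increases strictly from $0$ to $1$ on $[0,\theta]$. There are finitely many
such waves, and each has finitely many states just after an avalanche. By
Claim~\ref{finite}, these states are reached with probability zero.

For the converse, suppose that $\Delta$ is not strictly increasing. Then there
are $0<a<b<\theta$ such that
\begin{equation}\label{trap}
\Delta(b)\le\Delta(x)\le\Delta(a)\qquad\text{for all }x\in[a,b].
\end{equation}
If $\Delta$ is nondecreasing, take an interval on which it is constant. If
not, take $0<a_0<b_0<\theta$ with $\Delta(a_0)>\Delta(b_0)$. Let $a$ be the
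last point of $[a_0,b_0]$ with value $\Delta(a_0)$, and let $b$ be the first
point after $a$ with value $\Delta(b_0)$.

For all large $N$, some $X\in(a,b)$ makes $N\omega(X)$ an integer. There is
then a wave in which unit $i$ fires at the times $-iX$ modulo $1-\Delta(X)$.
It has the following property: each pulse finds its target at a phase in
$[a,b]$, and the target has fired exactly once since its previous pulse, if
there was one. Start the wave at an instant without firings. By continuity,
the property holds up to time $3$ for all nearby initial conditions.

Suppose that the property holds before a time $t>3$ at which unit $i-1$
reaches $1$ unaided, and let $p$ be the previous firing time of that unit. It
received at most one pulse in $(p,t)$. It received at least one, since
otherwise $t=p+1$ and unit $i-2$ also fired at $p$. Hence $t-p=1-\Delta(y)$
for some $y\in[a,b]$. The pulse at $p$ found unit $i$ at a phase $x\in[a,b]$.
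By time $t$, unit $i$ has thus fired once and has phase $h(x)-\Delta(y)$,
which lies in $[a,b]$ by Eq.~(\ref{trap}). It is not triggered, and the
property persists forever. This proves Theorem~\ref{criterion}.

\bigskip

From now on we assume the hypothesis of Theorem~\ref{main}. The second part
begins with a single unit, with uniform initial phase, fed with a fixed
regular train $p_1<p_2<\cdots$. Let $x_n$ be its phase when pulse $n$ arrives,
and let $Q_n$ be the probability that it survives the first $n$ pulses, with
$Q_0=1$. After surviving pulse $n$, it is \emph{due} to fire at time
$p_n+1-h(x_n)$.

\begin{claim}\label{single}
The following hold uniformly over regular inputs.

(a) $c\mu^{-m}\le Q_{n+m}/Q_n\le C\lambda^{-m}$ for all $n,m\ge0$.

(b) Given survival of the first $n\ge1$ pulses, the due time has a density
between $c$ and $C$ on $(p_n,p_n+\Lambda)$.

(c) Given that the unit is free at a time $t\ge2$, its last firing time in
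$(0,t]$ has a density at most $C$.
\end{claim}

This is the usual bounded distortion argument for expanding maps with escape
\cite{Pianigiani}. For $\tau\in[\theta,\Lambda]$, the inverse
$x'\mapsto h^{-1}(x'+1-\tau)$ of the map (\ref{map}) sends all of
$(0,\theta)$ into itself and contracts by a factor at most $1/\lambda$. Since
$x_1$ is uniform, the density of $x_n$ on the survival event is
\[
f_n(x_n)=\prod_{m<n}\frac1{h'(x_m)},\qquad 0<x_n<\theta,
\]
where the $x_m$ are the backward iterates of $x_n$. Two backward orbits differ
by at most $\lambda^{m-n}$ at step $m$, and $\ln h'$ is Lipschitz. Hence
$\sup f_n\le C\inf f_n$. This gives (b). It also gives (a), because $f_{n+m}$
is a value of $f_n$ times $m$ factors in $[1/\mu,1/\lambda]$, and
$Q_1=\theta$. In (c) the last pulse has index $n\ge2$, and the last firing
time is either the due time or $p_n-x_n$. Both have bounded densities.

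Now consider an open chain of units $1,2,\dots$, in which unit $1$ is fed with
an external train. Let $\F_i$ be the $\sigma$-field generated by the first $i$
initial phases. Define \emph{horizons} by
\begin{equation}
R_0=0,\qquad R_i=\max(R_{i-1},s_i+\theta),
\end{equation}
where $s_i$ is the last firing time of unit $i$ strictly before $R_{i-1}$, or
$-\phi_i(0)$ if there is none. Call unit $i$ \emph{active} if it is not
captured strictly before $R_{i-1}$. Put
\[
L(t)=\min\{i:R_i>t\},
\]
and call the units $1,\dots,L(t)$ the \emph{screen} for time $t$. The name is
explained by part (a) of the next claim.

\begin{claim}\label{screen}
(a) The horizon $R_i$ and the firings of unit $i$ before $R_i$ depend only on
the first $i$ initial phases, and not on the external train.

(b) Only active units increase the horizon, and unit $L(t)$ is free at time
$t$.

(c) For a regular input, given $\F_{i-1}$ and given that unit $i$ is active,
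$s_i$ has a density at least $c$ on $(R_{i-1}-\theta,R_{i-1})$.

(d) $L(t)$ has finite mean. For a regular input and $r\ge0$, the number
$Z(t,r)$ of units among $1,\dots,L(t)$ that are free at time $t+r$ satisfies
$\E Z(t,r)\le C\lambda^{-r}$.
\end{claim}

Part (a) follows by induction. The input of unit $i$ before $R_{i-1}$
determines its firings before $R_{i-1}$, and hence $s_i$. By
Claim~\ref{trains}, it does not fire in $[R_{i-1},R_i)$. For (b), an inactive
unit has $s_i=s_{i-1}$, so $R_i=R_{i-1}$. Unit $L=L(t)$ is therefore active,
and it is silent on $[R_{L-1},R_L)$, which contains $t$.

For (c), write $R=R_{i-1}$. If unit $i$ receives a pulse before $R$, the last
one is at $s_{i-1}$, and $s_{i-1}+\theta\le R\le s_{i-1}+\Lambda$. Whenever
the due time is less than $R$, it equals $s_i$, so Claim~\ref{single}(b)
applies. If there is no pulse before $R$, then $R<1$ and $s_i$ is uniform on
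$(R-1,R)$.

For (d), let $a_i=\Pr(i\text{ is active}\mid\F_{i-1})$ and
$A_i=\{R_i\ge R_{i-1}+\theta/2\}$. By (c),
$\Pr(A_i\mid\F_{i-1})\ge ca_i$. As long as $R_{i-1}\le t$, this is at least
$c\mu^{-t/\theta}$, so $L(t)$ has finite mean. On the same event, the interval
$[R_{i-1},t+r]$ contains at least $t+r-R_{i-1}-1$ pulses, and
Claim~\ref{single}(a) gives
\[
\Pr(i\text{ is free at }t+r\mid\F_{i-1})\le C\lambda^{-(t+r-R_{i-1})}a_i .
\]
Consequently
\[
\E Z(t,r)\le C\lambda^{-r}\,
\E\sum_{i:\,R_{i-1}\le t}\mathbf 1_{A_i}\,\lambda^{-(t-R_{i-1})}.
\]
The values of $R_{i-1}$ at which $A_i$ occurs are at least $\theta/2$ apart.
The last sum is thus at most $\sum_{j\ge0}\lambda^{-j\theta/2}$, which proves
the claim.

By Claim~\ref{screen}(a), changing the external train changes the probability
that unit $i$ is free at time $t$ by at most $\Pr(L(t)\ge i)$. Unit $i+j$ is
the $i$th unit of a chain fed by unit $j$, so these probabilities form a
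Cauchy sequence. The \emph{density of domains}
\[
\rho(t)=\lim_{i\to\infty}\Pr(\text{unit $i$ is free at time }t)
\]
therefore exists and does not depend on the input. It is nonincreasing, with
$\rho(0)=1$. Applying Claim~\ref{single}(a) conditionally on $\F_{i-1}$, we
obtain
\begin{equation}\label{rho}
c\mu^{-r/\theta}\rho(t)\le\rho(t+r)\le C\lambda^{-r}\rho(t).
\end{equation}
We define
\begin{equation}
t_N=\inf\{t\ge0:\rho(t)\le1/N\}.
\end{equation}
Then Eq.~(\ref{range}) follows from Eq.~(\ref{rho}).

Let us compare $\rho(t)$ with $\ell=\E L$, where $L=L(t)$. Restarting the
horizon from $0$ after unit $m$ gives, by induction, horizons no larger than
the original ones. They depend only on the phases of the later units. Hence
$\Pr(L>m+n)\le\Pr(L>m)\Pr(L>n)$. In particular, $\Pr(L>m)\le1/2$ implies
$\ell\le2m$. Together with Markov's inequality, this gives
\[
\Pr(L\ge\ell/2)\ge\tfrac12,\qquad \Pr(L>n)\le2^{1-n/(3\ell)} .
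\]
Cut the chain into consecutive screens, restarting the horizon after each one.
Their lengths are independent copies of $L$. Each contains at least one unit
that is free at time $t$. For a regular input, each contains at most $C$ such
units in conditional mean, by Claim~\ref{screen}(d). The mean number of
screens meeting the first $n$ units is at most $2\lceil2n/\ell\rceil$. So the
mean number $V_n(t)$ of free units among the first $n$ satisfies
\begin{equation}\label{mean}
V_n(t)\le C(1+n/\ell).
\end{equation}
The law of large numbers gives $\liminf V_n(t)/n\ge1/\ell$. Since
$V_n(t)/n\to\rho(t)$, we conclude that $1\le\ell\rho(t)\le C$, and therefore
\begin{equation}\label{length}
\Pr(L(t)>n)\le2e^{-cn\rho(t)} .
\end{equation}

We also need a tail bound for the number of free units. In a stretch of
$\lceil\ell\rceil$ units, Eq.~(\ref{mean}) bounds the conditional mean number
of free units beyond any stopping index by a constant $C_0$. After each group
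of $\lceil2C_0\rceil$ free units, the chance of finding another such group in
the stretch is thus at most $1/2$. As in Khas'minskii's lemma, the count in
the stretch has a bounded exponential moment, conditionally on all earlier
units. Multiplying over stretches gives, for any regular input,
\begin{equation}\label{count}
\Pr(\text{more than $k$ of the first $n$ units are free at }t)
\le Ce^{Cn\rho(t)-ck}.
\end{equation}

The lower tail in Eq.~(\ref{tails}) is now immediate. The ring is a chain of
$N$ units whose external train is the output of unit $N$. If $L(t)\le N$, it
has a free unit at time $t$, by Claim~\ref{screen}(a,b). Thus
$\Pr(T_N\le t)\le2e^{-cN\rho(t)}$. For $1\le r\le t_N$, Eq.~(\ref{rho}) gives
$N\rho(t_N-r)\ge c\lambda^{r}N\rho(t_N-1)\ge c\lambda^r$. The other values of
$r$ are trivial.

\bigskip

The third part proves the upper tail. We would like to apply
Eq.~(\ref{crude}) to the reduced ring shortly before $t_N$. This requires a
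bound on the joint density of its phases. A screen shields the units to its
right, but its own free units are still subject to feedback. We therefore call
the screen for time $u$ \emph{clean} if its last unit is the only one that is
free at time $u$.

\begin{claim}\label{clean}
Put $\eta=\theta(1-1/\lambda)/6$. There is $t_0\ge2$ such that, for every
$t\ge t_0$ and every regular input, the following event has probability at
least $c$: for some $u\in\eta\mathbb Z\cap[t,t+2]$, the screen for time $u$ is
clean and has at most $C/\rho(t)$ units.
\end{claim}

Choose $K\ge1$ so that the bound in Claim~\ref{screen}(d) is at most $1/2$ for
$r=K$, and put $t_0=K+1$. Let $p^*\in[t,t+1]$ be a time of the external train.
Call an index $i$ \emph{good} if units $1,\dots,i$ are all captured by time
$p^*$ and $t-K<R_i\le p^*$. With probability at least $1/2$ we have
$Z(t-K,K)=0$. The index $L(t-K)$ is then good, since one unit advances the
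horizon by at most $\theta$.

Suppose that we have reached a good stopping index $i$, and write $R=R_i>1$.
Unit $i$ fires at $p^*$. Let $p<p'$ be its first two firing times in
$[R,\infty)$, so that $p\le p^*$. Let $j$ be the next active unit. The units
between $i$ and $j$ are captured before $R$, so they change neither the
horizon nor the train from $R$ on. By Claim~\ref{screen}(c), given $\F_i$, the
time $s_j$ has a density at least $c$ on $(R-\theta,R)$. Unit $j$ receives no
pulse in $(R-\theta,p)$. For $s_j\in(R-\theta,R)$, the pulse at $p$ therefore
finds it at phase $x=p-s_j$. We prescribe an interval for $s_j$ in each of
three cases.

(i) Suppose that $p>R+\eta$. Require $s_j+\theta\in(R+\eta/2,R+\eta)$. Then
$x>\theta$, so unit $j$ is captured at $p$, and $R+\eta/2<R_j<p$. Hence $j$ is
good.

(ii) Suppose that $p\le R+\eta$ and $p<p^*$, so that $p'\le p^*$. By
Eq.~(\ref{map}), the phases $x\in(0,\theta)$ that also survive the pulse at
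$p'$ form an interval of length at most $\theta/\lambda$. Its complement in
$(0,\theta)$ contains an open interval of length $3\eta$. Require $x$ to lie
in the middle third of that interval. Then $\eta<x<\theta-\eta$, which
corresponds to $s_j\in(R-\theta,R)$. Unit $j$ is captured at $p'$, and
$R+\eta<R_j<p+\theta\le p^*$. Again $j$ is good.

(iii) Suppose that $p=p^*\le R+\eta$. Require $s_j\in(p^*-2\eta,p^*-\eta)$, a
subinterval of $(R-\theta,R)$. Then $R_j>p^*+\eta$. For
$u\in\eta\mathbb Z\cap[p^*,p^*+\eta)$ we have $R_{j-1}\le u<R_j$. Thus
$j=L(u)$, and the screen for time $u$ is clean.

Each requirement has conditional probability at least $c\eta/2$. Cases (i) and
(ii) advance the horizon by at least $\eta/2$, so case (iii) is reached after
at most $2(K+1)/\eta$ steps. The whole construction therefore succeeds with a
probability bounded below independently of $t$ and of the input. By
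Eqs.~(\ref{rho}) and (\ref{length}), the event $L(t+2)>C/\rho(t)$ has less
than half that probability when $C$ is large. This proves the claim.

We return to the ring. Fix $t\ge t_0$ and put $M=N\rho(t)$. The
\emph{comparison chain} has the same first $N$ initial phases as the ring,
further independent ones, and the input $\theta,2\theta,\dots$. By
Claim~\ref{screen}(a), if $L(u)\le N$, then the units $L(u),\dots,N$ have the
same firing times up to time $u$ in the ring and in this chain.

By Eqs.~(\ref{rho}) and (\ref{length}), the screen for time $t+2$ lies in the
first half of the ring except with probability $Ce^{-cM}$. When it does, the
ring and the chain agree on the second half up to time $t+2$. Divide the
second half into blocks of $\lceil C/\rho(t)\rceil$ units, with $C$ as in
Claim~\ref{clean}. The number of complete blocks is between $cM-1$ and $CM$.
Restart the horizon at the beginning of each block. In the chain,
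Claim~\ref{clean} applies to each block conditionally on all earlier units. It
follows that, except with probability $Ce^{-cM}$, some block of the ring
begins with a clean screen for some time $u\in\eta\mathbb Z\cap[t,t+2]$. There
are at most $CM$ choices of the block and of $u$.

Fix one such choice, and let $\mathcal E$ be the event that this screen lies
in the block and is clean in the ring. Relabel the ring so that the block
begins at unit $1$, and use the comparison chain of the new labeling. In that
chain, let $j_1=L(u)$, and let $j_2<j_3<\cdots$ be the subsequent units that
are free at time $u$. Let $z_m$ be the last firing time of unit $j_m$ in
$(0,u]$. We claim that, without any conditioning on $\mathcal E$,
\begin{equation}\label{joint}
(z_1,\dots,z_k)\ \text{has a density at most }C^k\quad\text{for every }k.
\end{equation}
Indeed, $\{L(u)\ge i\}\in\F_{i-1}$, so Claims~\ref{single}(c) and
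\ref{screen}(d) give, for any Borel set $J$,
\[
\Pr(z_1\in J)\le C|J|\sum_i\Pr(L(u)\ge i,\ i\text{ is free at }u)
=C|J|\,\E Z(u,0)\le C|J| .
\]
Likewise, summing Claim~\ref{single}(c) over the possible positions of the
next free unit gives $\Pr(z_{m+1}\in J\mid\F_{j_m})\le C|J|$. This proves
Eq.~(\ref{joint}).

On $\mathcal E$, the free units of the ring at time $u$ are exactly the
$j_m\le N$, and their last firing times are the $z_m$. Suppose that there are
$k$ of them, and put $z_0=z_k$. The last pulse received by unit $j_m$ came at
time $z_{m-1}\ne z_m$, and a free unit receives at most one pulse between
firings. Its phase at time $u$ is therefore
\[
\psi_m=\begin{cases}
u-z_m, & z_{m-1}<z_m,\\
u-z_m+\Delta(z_{m-1}-z_m), & z_m<z_{m-1}<z_m+\theta .
\end{cases}
\]
The first alternative holds for at least one $m$. Fix the pattern of
alternatives and order the indices cyclically from such an $m$. The map
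$z\mapsto\psi$ is then triangular and injective, with
$\partial\psi_m/\partial z_m\le-1$. There are at most $2^k$ patterns. Hence,
on the event that $\mathcal E$ holds and $k$ units are free, the law of $\psi$
is at most $C^k$ times Lebesgue measure. Applying Eq.~(\ref{crude}) to the
reduced ring, we obtain
\[
\Pr(\mathcal E,\ k\text{ units are free at }u,\ T_N>u+r)
\le C^k\Pr(T_k>r)\le C^k\lambda^{-r/2}.
\]
Use this for up to $k$ free units, use Eq.~(\ref{count}) for more than $k$,
and sum over the choices of block and time. There are fixed constants
$c_1,C_1$ such that, for all $k\ge1$,
\begin{equation}\label{final}
\Pr(T_N>t+2+r)\le C_1e^{-c_1M}
+C_1M\left(e^{C_1M-c_1k}+e^{C_1k}\lambda^{-r/2}\right).
\end{equation}

It remains to choose $k$ and $t$, and we may assume that $r$ is larger than a
constant. Put $k=\lceil\alpha r\rceil$ with $\alpha=(\ln\lambda)/(4C_1)$, and
take a small constant $0<\alpha'\le c_1\alpha/(2C_1)$. If
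$N\rho(t_0)\le\alpha'r$, then Eq.~(\ref{crude}) already gives
$\Pr(T_N>r)\le\lambda^{-r/4}$, provided $\alpha'$ is small enough. Otherwise
let $t$ be the first of $t_0+1,t_0+2,\dots$ with $N\rho(t)\le\alpha'r$. By
Eq.~(\ref{rho}), $c\alpha'r\le M\le\alpha'r$. In particular $M>1$, so
$t\le t_N$, and every term on the right of Eq.~(\ref{final}) is at most
$Ce^{-cr}$. This completes the proof of Theorem~\ref{main}.

\bigskip

We finally compute the decay rate of $\rho$ for the units of
Theorem~\ref{exact}. Voltage and phase are related by $v(0)=0$ and
$v'(\phi)=S-\beta v(\phi)=Se^{-\beta\phi}$, and unit period means
$e^\beta(S-\beta)=S$, with $S=1$ if $\beta=0$. From
$v(h(\phi))=\varepsilon+(1+\gamma)v(\phi)$ we get
\[
\Delta'(\phi)=\frac{\gamma S+\beta\varepsilon}{S-\beta v(h(\phi))}>0,
\]
so Theorem~\ref{main} applies. The special feature of these units is that the
map (\ref{map}) is affine in the voltage, with slope
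$(1+\gamma)e^{\beta(1-\tau)}$. The density of $v(x_1)$ is positive and
Lipschitz, and backward orbits contract. Hence, for a unit that survives $n$
pulses of a regular train, the density of $v(x_n)$ is constant up to a factor
$1+O(\lambda^{-n})$. It follows that
\begin{equation}\label{ratio}
Q_n/Q_{n+1}=(1+\gamma)\,e^{\beta(1-p_{n+1}+p_n)}\,[1+O(\lambda^{-n})].
\end{equation}
To the same accuracy, the voltage just after pulse $n$ is uniform on
$(\varepsilon,1)$. The due time therefore has the conditional density
\begin{equation}\label{due}
A\,e^{\beta(s-p_n)}\,[1+O(\lambda^{-n})],\qquad p_n<s<p_n+\Lambda,
\qquad A=\frac{S-\beta}{1-\varepsilon}.
\end{equation}

Let $q(t)$ be the probability that the unit is free at time $t$, and put
$w(t)=q(t)e^{\beta(t-p)}$, where $p$ is the last pulse in $(0,t]$. Take a
window $(t-\delta,t]$ with $\delta<\theta$ small and $t-\delta\ge2$. Let $g$
be the probability that the unit is free at $t$ and has fired in the window.
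Write $\xi$ for any quantity that is $O(\delta+\lambda^{-t})$ uniformly in the
input. If the window contains no pulse, then by Eq.~(\ref{due})
\[
e^{\beta\delta}w(t-\delta)=w(t),\qquad g=\delta(A+\xi)\,w(t).
\]
If it contains a pulse, then $w(t)=[1+O(\delta)]q(t)$. With
$B=(1+\gamma)e^\beta$, Eq.~(\ref{ratio}) and Claim~\ref{single}(c) give
\[
e^{\beta\delta}w(t-\delta)=w(t)+(B-1+\xi)\,q(t),\qquad g=O(\delta)\,q(t).
\]

Apply these relations to each of the first $n$ units of a chain with regular
input, conditionally on the earlier units, and add the expectations. Let
$W(t)$ be the resulting sum of the $w(t)$. Among the units that are free at
$t$, let $F$ be the mean number that received a pulse in the window, and $G$
the mean number that fired in it. Then
\[
e^{\beta\delta}W(t-\delta)=W(t)+(B-1+\xi)F,\qquad
G=\delta(A+\xi)W(t)+O(\delta)F .
\]
The last firing of each free unit is the last pulse received by the next free
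unit, so $|F-G|\le1$. This closes the equations. Since $(B-1)A-\beta=\kappa$,
\begin{equation}\label{step}
W(t-\delta)=[1+\delta(\kappa+\xi)]\,W(t)+O(1).
\end{equation}
Also $V_n(t)\le W(t)\le e^\beta V_n(t)$ and $V_n(t)/n\to\rho(t)>0$, so the
last term is negligible as $n\to\infty$. Divide $[2,t]$ into windows of equal
length $\delta$ and add the logarithms of Eq.~(\ref{step}). Let $n\to\infty$
and then $\delta\to0$. The errors $\lambda^{-t}$ are integrable, and so
\begin{equation}
ce^{-\kappa t}\le\rho(t)\le Ce^{-\kappa t}.
\end{equation}
Thus $t_N=\kappa^{-1}\ln N+O(1)$. A bounded shift of $t_N$ changes only the
constants in Eqs.~(\ref{range}) and (\ref{tails}), and Theorem~\ref{exact}
follows.

Two cases illustrate the formula. For $\beta=0$ the response curve is
$\Delta(\phi)=\varepsilon+\gamma\phi$, and
$\E T_N=(1-\varepsilon)\gamma^{-1}\ln N+O(1)$. For the values
$\varepsilon=0.01$ and $\gamma=0.3$ simulated in Fig.~1 of Ref.~\cite{Vilar},
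the leading term is $3.3\ln N$ periods. For $\gamma=0$ we have Peskin's leaky
units \cite{Peskin}, and
$\E T_N=(1-\varepsilon)(\beta\varepsilon)^{-1}\ln N+O(1)$.
Equation~(\ref{kappa}) keeps its form under a change of time unit, so in this
case the leading term does not depend on the driving current $S$.

To conclude, on the directed ring with a continuous, order-preserving
excitatory response, strict monotonicity of the response curve is exactly what
makes rings of all sizes synchronize almost surely. When its derivative is
positive and Lipschitz and the initial phases are independent and uniform, the
density of domains decays exponentially. Synchrony then arrives within a
window of bounded width around the time at which that density reaches $1/N$.
We have not proved that $t_N/\ln N$ converges outside the family of
Theorem~\ref{exact}. Our arguments also use the one-way coupling in an
essential way, and they do not cover lattices with coupling in both
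directions.

\end{document}
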